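# Annealed Bellman Diffusion: Reversing Noise with an SDE That Is Linear in the Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Bellman Diffusion (Li et al., 2024) is a sampler whose drift and diffusion coefficient are linear in the target density, so that both pass through the distributional Bellman equation. It works by relaxing to equilibrium. Diffusion models instead reverse a noising process in finite time, using a score that is not linear. We ask whether one stochastic differential equation (SDE) can do both, and we determine the price. Run at speed $\lambda$ along the Gaussian noising path, Bellman Diffusion has at every time *exactly* the law of the noised data, mixed with a fraction $\varepsilon=1/(1+\lambda)$ of the prior. This holds for every compactly supported data law in every dimension. Conversely, no linear SDE achieves $\varepsilon=0$ for all such laws. For given $\varepsilon$, our SDE has the least mean diffusion matrix, and it is the only minimizer up to a rotational drift. Every linear SDE on this path has mean quadratic variation exponential in the dimension $D$, and ours is optimal within a factor $O(D)$. Finally, no linear ordinary differential equation (ODE) can follow any mixture-preserving path from noise to data.

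## 1 Introduction

The return densities of a Markov decision process satisfy a linear equation. If $R$ and $z'$ are the random reward and successor of a state $z$, and $\gamma$ is the discount, then

$$p_z(x)=\mathbb E\Big[\gamma^{-1}p_{z'}\Big(\frac{x-R}{\gamma}\Big)\Big].\tag{1}$$

Li et al. (2024) pointed out that energies, flows and scores do not respect this linearity. They proposed to learn $p$ and $\nabla p$ and to sample with the *Bellman Diffusion Dynamics*

$$dX_t=\nabla p(X_t)\,dt+\sqrt{p(X_t)}\,dW_t.\tag{2}$$

The drift and diffusion matrix of (2) are linear in $p$, and the sampler never divides by a learned density.

**Motivation and problem.** The process (2) barely moves where $p$ is small, so it needs exponential time to balance two narrow modes (Sec. 6.1). Diffusion models avoid this by following a path of densities from noise to data. That path is linear in the data law, but the usual drift is not:

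$$\nabla\log\frac{p+\tilde p}{2}=\frac{p\,\nabla\log p+\tilde p\,\nabla\log\tilde p}{p+\tilde p}.$$

Many other SDEs have the same marginals, so this identity leaves a question open.

> *Can an SDE whose coefficients are linear in the data law reverse a noising process? If so, which SDEs do it, and at what cost?*

There is a reason to expect not. The Fokker–Planck equation multiplies the coefficients by the density. It is therefore quadratic in the data law, while the path is linear.

**Our framework: Annealed Bellman Diffusion.** Let $h$ be the density of the noised data relative to the prior. The generator of the usual reverse SDE contains $\nabla h/h$. We clear the denominator by multiplying the whole generator by $\lambda h$. The result is (2), run at speed $\lambda$ along the noising path. Its quadratic terms cancel, and it transports the mixture $(1+\lambda h)/(1+\lambda)$ without error.

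**Theoretical results.**

- We find the exact law of this sampler (Theorem 4.1), and an error bound for a learned field that does not grow with $\lambda$ (Theorem 4.2).
- We prove a structure theorem for linear SDEs (Theorem 4.3). It classifies them in dimension one. It also shows that (2) is the only linear equilibrium sampler with Euclidean symmetry (Corollary 4.4).
- We show that the contamination, the amount of noise and the exponential dependence on dimension are all forced by linearity (Theorem 4.5).
- We show that linear models have no analogue of the probability-flow ODE (Theorem 4.6).

In summary, linear diffusion models exist and are well behaved for scalar returns, but along the Gaussian path they cannot scale to high dimension.

## 2 Linear Property for Generative Dynamics

### 2.1 Noising Paths

Let $\rho$ be the standard Gaussian density on $\mathbb R^D$, and let

$$G=\tfrac12(\Delta-x\cdot\nabla)=\tfrac1{2\rho}\operatorname{div}(\rho\nabla\,\cdot\,)$$

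be the Ornstein–Uhlenbeck generator. We write $\dagger$ for the formal adjoint in $L^2(\rho)$, and $\|\cdot\|$ for the norm of $L^1(\rho)$. Total variation is $\mathrm{TV}(P,P')=\sup_E|P(E)-P'(E)|$.

For a noise level $\tau>0$, put $r=e^{-\tau/2}$ and $\sigma^2=1-r^2$. If $Y\sim\mu$ and $Z\sim\rho$ are independent, then $rY+\sigma Z$ has density $p^\mu_\tau=h^\mu_\tau\rho$, where

$$h^\mu_\tau=\int h^y_\tau\,\mu(dy),\qquad h^y_\tau(x)=\sigma^{-D}\exp\Big(\frac{|y|^2}{2}-\frac{|y-rx|^2}{2\sigma^2}\Big),\qquad \partial_\tau h^\mu_\tau=Gh^\mu_\tau.\tag{3}$$

Generation runs with $\tau=T-t$ decreasing. We drop indices when they are clear.

### 2.2 The Linear Property

Let $\mathcal D$ be a convex set of data laws. An *interpolation* is a family of probability densities $k^\mu_\tau\rho$, $\mu\in\mathcal D$, with $k$ positive, smooth in $(\tau,x)$ and affine in $\mu$. Diffusion models and flow matching with independent endpoints use paths that are affine in this sense.

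> **Definition 2.1 (Linear model).** A *linear model* for an interpolation is a family of generators $L^\mu_\tau=\frac12a^\mu_\tau:\nabla^2+b^\mu_\tau\cdot\nabla$, with smooth coefficients and $a^\mu_\tau\succeq0$, such that $a$ and $b$ are affine in $\mu$ and
> $$-\partial_\tau k^\mu_\tau=(L^\mu_\tau)^\dagger k^\mu_\tau\qquad\text{for all }\mu\in\mathcal D.$$

Here "affine" refers only to finite mixtures. We assume no continuity in $\mu$, and the coefficients at $x$ may depend on all of $\mu$.

The definition puts linearity on the coefficients of the sampler, as in (2). It excludes learning $p$ linearly and then dividing by it, an option that Li et al. also set aside in their Sec. 3.3.

## 3 Method: Annealed Bellman Diffusion

### 3.1 The Exchange Identity

For a smooth function $u$ and a smooth matrix field $M$, define

$$B^M_uf=\frac{u}{2\rho}\operatorname{div}(\rho M\nabla f)+\nabla u\cdot M\nabla f,\qquad B_u=B^I_u.$$

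This operator is linear in $u$, has diffusion matrix $u(M+M^\top)/2$, and satisfies $B_1=G$. Integration by parts gives

$$(B^M_u)^\dagger v=\frac1{2\rho}\operatorname{div}\big(\rho M^\top(u\nabla v-v\nabla u)\big),\qquad B_u^\dagger v=u\,Gv-v\,Gu.\tag{4}$$

Both expressions change sign when $u$ and $v$ are exchanged. Thus $B_u^\dagger u=0$, which is why Bellman Diffusion preserves its target. But also $B_u^\dagger1=-Gu$, which is the right side of the *backward* heat equation.

Fix $\lambda>0$ and put $\varepsilon=1/(1+\lambda)$. Since $\lambda\varepsilon=1-\varepsilon$, the two identities combine to give

$$\lambda B_u^\dagger\big(\varepsilon+(1-\varepsilon)u\big)=-(1-\varepsilon)\,Gu.\tag{5}$$

### 3.2 Annealed Bellman Diffusion Dynamics

We use the generator $\lambda B_{h_\tau}$ at time $t=T-\tau$:

$$\boxed{\,dX_t=\lambda\Big(\nabla h_{T-t}(X_t)-\tfrac12h_{T-t}(X_t)X_t\Big)dt+\sqrt{\lambda h_{T-t}(X_t)}\,dW_t\,}\tag{6}$$

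By (3) and (5), this is a linear model for the *contaminated Gaussian interpolation*

$$k^\mu_\tau=\varepsilon+(1-\varepsilon)h^\mu_\tau.\tag{7}$$

Identity (5) uses only the form of $B_u^\dagger$, so it holds in other settings too. On the flat torus with a uniform prior, $G=\frac12\Delta$, and the dynamics is literally (2) at speed $\lambda$ with $p$ replaced by $p_{T-t}$. For a finite reversible chain with rates $c(x,y)$, the corresponding rates are $\lambda c(x,y)h_\tau(y)$.

### 3.3 Summary of Training and Sampling

**Training.** Let $\phi(\cdot,\nu)=\mu*\mathcal N(0,\nu I)$. Then

$$h_\tau(x)=r^{-D}\,\phi(x/r,\;e^\tau-1)/\rho(x),$$

so it suffices to learn $\phi$. Draw $x_2\sim\mu$, and draw $x_1$ independently from a law with a positive density. Completing the square shows that $\phi(\cdot,\nu)$ minimizes

$$\mathbb E\big[s(x_1)^2-2s(x_1)\,\mathcal N(x_2-x_1;0,\nu I)\big].$$

This is the relaxed scalar loss of Li et al. (their Sec. 3.1), except that they also draw $x_1$ from $\mu$. Their small approximation parameter becomes our noise level.

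For scalar returns, (1) gives

$$\phi_z(x,\nu)=\mathbb E\Big[\gamma^{-1}\phi_{z'}\Big(\frac{x-R}{\gamma},\frac{\nu}{\gamma^2}\Big)\Big].$$

One transition thus gives an unbiased target at every point and noise level, without running the sampler. The change of noise level is the retiming used by Xu et al. (2026).

**Sampling.** Fix $0<\tau_0<T$.

1. Draw $X_0\sim\rho$.
2. Solve (6) up to time $T-\tau_0$.
3. Optionally, accept the endpoint $x$ with probability $\lambda h_{\tau_0}(x)/(1+\lambda h_{\tau_0}(x))$.

## 4 Main Theory

Proofs are in the appendices.

### 4.1 Exact Law and Error Analysis

**Theorem 4.1 (Exact law).** *Let $\mu$ be any compactly supported probability measure on $\mathbb R^D$, and let $\lambda>0$. If $X_0\sim\varepsilon\rho+(1-\varepsilon)p_T$, then the solution of (6) satisfies*

$$X_{T-\tau}\sim\varepsilon\rho+(1-\varepsilon)p_\tau\qquad\text{for every }\tau\in(0,T].$$

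*Step 3 then accepts with probability $1-\varepsilon$, and the accepted point has law exactly $p_{\tau_0}$. If instead $X_0\sim\rho$ and $T\ge1$, then*

$$\mathrm{TV}\big(\mathrm{Law}(X_{T-\tau}),\,p_\tau\big)\le\frac1{1+\lambda}+\frac12e^{-T/2}\sqrt{\mathbb E|Y|^2+D}.$$

The bound is uniform as $\tau\to0$. It needs no density for $\mu$ and no log-Sobolev inequality.

**Theorem 4.2 (Learned field).** *Let $s$ be positive and smooth on $[\tau_0,T]\times\mathbb R^D$, with $s$ and $\nabla s$ bounded. Solve (6) from $X_0\sim\rho$, with $s$ in place of $h$. Then*

$$\mathrm{TV}\big(\mathrm{Law}(X_{T-\tau_0}),\,p_{\tau_0}\big)\le\varepsilon+\|s_T-1\|+\|s_{\tau_0}-h_{\tau_0}\|+\int_{\tau_0}^T\|\partial_\tau s_\tau-Gs_\tau\|\,d\tau.$$

The last three terms contain neither $\lambda$ nor a Lipschitz constant. By comparison, the field accuracy required in Theorem 4.2 of Li et al. shrinks exponentially with the running time. Our hypotheses differ from theirs: the drift must use the gradient of $s$, and the error includes the heat-equation residual of $s$. That residual can be evaluated without data.

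### 4.2 Structure of Linear Models

Call an interpolation *rich* if, at each $(\tau,x)$, the differences $k^\mu_\tau-k^{\mu'}_\tau$ span all Taylor polynomials of order three at $x$. The interpolation (7) is rich for every $\varepsilon\in[0,1)$, provided $\mathcal D$ contains the point masses of some open set (Lemma C.1).

**Theorem 4.3 (Splitting).** *Consider a linear model for a rich interpolation, and fix $\tau$. There are a differential operator $A$ of order at most two, and a bilinear differential operator $\mathcal S(u,v)=-\mathcal S(v,u)$ of order at most two in each argument, both independent of $\mu$, such that*

$$(L^\mu)^\dagger v=Av+\mathcal S(k^\mu,v).$$

*In particular, the path must solve the data-independent equation $-\partial_\tau k^\mu=Ak^\mu$.*

*If $D=1$, the linear models are exactly the families*

$$L^\mu=L^0+B^M_{k^\mu}.$$

*Here $L^0=\frac12a^0\partial_x^2+b^0\partial_x$ and $M$ are independent of $\mu$, and for all $\mu$ we have $-\partial_\tau k^\mu=(L^0)^\dagger k^\mu$ and $a^0+Mk^\mu\ge0$.*

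The coefficient $a^0$ may be negative. For (7) we have $L^0=-G$, and (6) is the case $M=1/\varepsilon$. The Bellman term does not change the marginals. Its role is to make the total diffusion coefficient nonnegative.

**Corollary 4.4 (Uniqueness of Bellman Diffusion).** *Assign to every smooth positive density $p$ on $\mathbb R^D$ a diffusion generator $L^p$, with smooth coefficients affine in $p$, for which $p$ solves the stationary Fokker–Planck equation. Then*

$$L^pf=\frac1{2p}\operatorname{div}(p^2M\nabla f)$$

*for a unique matrix field $M$ with $M+M^\top\succeq0$. If the assignment commutes with Euclidean isometries, then $L^p$ is a constant multiple of the generator of (2).*

### 4.3 The Price of Linearity

Write $a^y$ and $k^y$ for the objects attached to $\mu=\delta_y$. Averaging over $y\sim\rho$, define the mean diffusion matrix and the mean rate of quadratic variation:

$$\bar a_\tau(x)=\int a^y_\tau(x)\rho(y)\,dy,\qquad \mathcal E_\tau=\iint\operatorname{tr}a^y_\tau(x)\;k^y_\tau(x)\rho(x)\,\rho(y)\,dx\,dy.$$

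The usual score-based reverse SDE has diffusion matrix $I$, and so has rate $D$.

**Theorem 4.5 (Optimality).** *Let $\mathcal D$ be the set of all compactly supported laws, and let $\varepsilon\in[0,1)$. Consider any linear model for (7), at any noise level $\tau$.*

1. *Necessarily $\varepsilon>0$. Thus no linear model follows the Gaussian noising path itself.*
2. *With $\lambda=(1-\varepsilon)/\varepsilon$, we have $\bar a_\tau(x)\succeq\lambda I$ for all $x$. Equality holds for all $x$ if and only if $L^\mu=\lambda B_{h^\mu}+B^J_{k^\mu}$ for an antisymmetric matrix field $J$.*
3. *We have*
$$\mathcal E_\tau\ge\frac{(1-\varepsilon)\lambda}{27}\,\sigma^{-2D},$$
*whereas (6) has $\mathcal E_\tau\le\lambda D\sigma^{-2D}$.*
4. *Fix $x$ and draw $y$ from the posterior $\mathcal N(rx,\sigma^2I)$. With probability at least $1/324$, we have $\operatorname{tr}a^y_\tau(x)\ge\lambda D\,h^y_\tau(x)$, which is the value for (6).*

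The term $B^J_k$ in part 2 is a pure drift that preserves $k\rho$.

Part 4 shows that the exponential cost does not come only from rare events. Let $y\sim\rho$ and $x\sim\mathcal N(ry,\sigma^2I)$. Then $y$ and $(y-rx)/\sigma$ are standard Gaussian, so (3) gives $\log h^y_\tau(x)=D\log(1/\sigma)+O_{\mathbb P}(\sqrt D)$. The leading term is the mutual information between the clean and noisy points.

### 4.4 No Linear Probability Flow

The last result needs neither Gaussian noise nor richness, and it uses only three data laws.

**Theorem 4.6.** *For $i=0,1$, let $q^i_t$ be probability densities and $b^i_t$ vector fields, all smooth on $[t_0,t_1]\times\mathbb R^D$, with $|b^i_t(x)|\le C(1+|x|)$. Put*

$$q^\theta=(1-\theta)q^0+\theta q^1,\qquad b^\theta=(1-\theta)b^0+\theta b^1.$$

*If $\partial_tq^\theta+\operatorname{div}(q^\theta b^\theta)=0$ for $\theta=0,\frac12,1$, then $\mathrm{TV}(q^0_t,q^1_t)$ is constant in $t$.*

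So a linear ODE that follows an interpolation cannot move a common prior toward two different data laws. Changing the interpolation or adding divergence-free currents does not help.

## 5 Related Work

**Linear samplers.** The closest work is Li et al. (2024), who introduced (2) and the linearity requirement. They treat the equilibrium sampler, and they observe that the standard parametrizations of other models are nonlinear. We do not use their convergence theorems. We know of no earlier noise-reversing SDE that is linear in the data law, and of no lower bound for all such SDEs.

Ma et al. (2015) and Barp et al. (2021) describe the diffusions that preserve one fixed measure. Corollary 4.4 concerns the dependence on that measure. The flux $u\nabla v-v\nabla u$ is familiar from cross-diffusion systems (Bakhta and Ehrlacher, 2018).

**Diffusion models.** Reverse-time SDEs go back to Anderson (1982). Song et al. (2021) add an equilibrium "corrector" to a reverse-time "predictor". Theorem 4.3 has that form, with a predictor of negative diffusivity. The standard generator for a mixture averages the component generators with posterior weights (Peluchetti, 2023; Holderrieth et al., 2024). We ask when prior weights can work.

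Annealed Langevin dynamics follows its path approximately, with KL error bounded by an action divided by the running time (Guo et al., 2025). For (6) the law is explicit. Mixing in the prior resembles defensive importance sampling (Hesterberg, 1995), and Fokker–Planck residuals were used for training by Lai et al. (2023).

**Markov decision processes.** Recent flow critics obtain Bellman-consistent training by retiming (Xu et al., 2026), by a Gaussian correction (Zheng et al., 2026), or by posterior averaging (Z. Li et al., 2026). Their velocity fields are nonlinear in the return law, so linearity is not necessary for Bellman training. Theorem 4.6 shows that this nonlinearity cannot be removed. The impossibility result of Xu et al. concerns a different property, namely affine maps between sample points on two paths.

## 6 Worked Examples

We report no numerical experiments. Both examples have $D=1$ and data in $[-1,1]$, as for normalized returns.

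For such data, (3) gives $h_\tau\le e^{1/2}/\sigma$. Also $\int_0^T\sigma^{-1}d\tau=T+2\log(1+\sigma_T)$. Hence the total quadratic variation of (6) is at most $\lambda e^{1/2}(T+2\log2)$, even for atomic data and $\tau_0\to0$.

### 6.1 Two Unbalanced Modes

Take $\mu=\frac13\delta_{-1}+\frac23\delta_1$, and let the target be $p=p_{\tau_0}$ with $\tau_0$ small. By Corollary 4.4, every linear equilibrium sampler has the form $L^pf=\frac p2(Mf')'+Mp'f'$.

Choose a smooth $f$ that equals $0$ below $-\frac12$, equals $1$ above $\frac12$, takes values in $[0,1]$, and satisfies $f(x)+f(-x)=1$. On $[-\frac12,\frac12]$, both $p$ and $|p'|$ are $O(e^{-1/(9\tau_0)})$. For a nonexplosive solution started from $\rho$, Itô's formula gives

$$\big|\mathbb Ef(X_t)-\tfrac12\big|\le C_M\,t\,e^{-1/(9\tau_0)}.$$

But $\int fp\to\frac23$ as $\tau_0\to0$. So the total variation error exceeds $0.1$ until time $c_Me^{1/(9\tau_0)}$.

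By Theorem 4.1, the dynamics (6) with $\lambda=19$ and $T=6$ has error below $0.09$ for every $\tau_0$.

### 6.2 Removing the Contamination

If $\mathcal D$ contains only laws on $[-1,1]$, then $\varepsilon=0$ becomes possible. By Theorem 4.3, the linear models are $B^M_h-G$ with $Mh^y\ge1$ for all $|y|\le1$. One choice is $M=1/h^{1}+1/h^{-1}$, because $\log h^y$ is concave in $y$.

However, $h^y/h^0=\exp\big(rxy/\sigma^2-r^2y^2/(2\sigma^2)\big)$. Every such model therefore satisfies

$$a^{\delta_0}_\tau(x)\ge e^{r^2/(2\sigma^2)}-1\qquad\text{for all }x.$$

Contamination replaces this exponential growth in $1/\sigma^2$ by the bound $\lambda e^{1/2}/\sigma$.

## 7 Conclusion

An SDE that is linear in the data law can reverse Gaussian noise, and annealed Bellman Diffusion does so with the least mean diffusion. Linearity requires randomness, a background of prior mass when the data range is unrestricted, and quadratic variation exponential in the dimension.

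Our lower bounds concern continuous paths in the data space whose marginals are affine in the data law. They do not cover jumps, auxiliary variables or nonaffine marginals. We have not analyzed time discretization, and we claim no computational advantage over score-based sampling.

## References

- B. D. O. Anderson (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.
- A. Bakhta, V. Ehrlacher (2018). Cross-diffusion systems with non-zero flux and moving boundary conditions. *ESAIM: M2AN* 52.
- A. Barp, S. Takao, M. Betancourt, A. Arnaudon, M. Girolami (2021). A unifying and canonical description of measure-preserving diffusions. arXiv:2105.02845.
- R. DiPerna, P.-L. Lions (1989). Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98.
- W. Guo, M. Tao, Y. Chen (2025). Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. *ICLR*.
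- T. Hesterberg (1995). Weighted average importance sampling and defensive mixture distributions. *Technometrics* 37.
- P. Holderrieth et al. (2024). Generator Matching: generative modeling with arbitrary Markov processes. arXiv:2410.20587.
- S. Janson (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- C.-H. Lai et al. (2023). FP-Diffusion: improving score-based diffusion models by enforcing the underlying score Fokker–Planck equation. *ICML*.
- Y. Li, C.-H. Lai, C.-B. Schönlieb, Y. Mitsufuji, S. Ermon (2024). Bellman Diffusion: generative modeling as learning a linear operator in the distribution space. arXiv:2410.01796.
- Z. Li, Y. Wang, H. Wang, Z. Li, Z. Zuo (2026). Posterior-averaged Bellman flow matching for distributional critics. arXiv:2610.17788.
- Y.-A. Ma, T. Chen, E. Fox (2015). A complete recipe for stochastic gradient MCMC. *NeurIPS*.
- S. Peluchetti (2023). Non-denoising forward-time diffusions. arXiv:2312.14589.
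- Y. Song et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.
- B. Xu, S. Chen, H. Yan (2026). Retimed Bellman flows: escaping the impossible triangle of velocity bootstrapping. arXiv:2609.32828.
- C. Zheng, Z. Zhou, Q. Li, B. Eysenbach, S. Levine (2026). Value Forcing: aligning return distributions at all noise levels. arXiv:2611.02160.

# Appendix

## A Proofs for Sec. 4.1

**Lemma A.1.** *Let $s$ be as in Theorem 4.2, and put $\kappa=\varepsilon+(1-\varepsilon)s$. Solve (6) with $s$ in place of $h$, starting from a density $\ell\rho$. For every Borel $f$ with $0\le f\le1$,*

$$\mathbb Ef(X_{T-\tau_0})\le\int f\kappa_{\tau_0}\rho+\|\ell-\kappa_T\|+\int_{\tau_0}^T\|\partial_\tau s-Gs\|\,d\tau.$$

*Proof.* The coefficients are locally Lipschitz with at most linear growth, so the SDE has a unique nonexplosive solution. By regularity of finite measures, we may assume $f\in C_c^\infty$.

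Let $U_n$ be a ball of radius $n$ whose interior contains the support of $f$. Let $u$ be the classical solution of

$$\partial_\tau u=\lambda B_{s_\tau}u\ \text{ in }U_n,\qquad u_{\tau_0}=f,\qquad u=0\ \text{ on }\partial U_n.$$

This equation is uniformly parabolic on $U_n$. We have $0\le u\le1$, so the outward normal derivative $\partial_{\mathbf n}u$ is nonpositive. By Itô's formula, $u_T(x)$ is the expectation of $f(X_{T-\tau_0})$, started from $x$, on the event that $X$ stays in $U_n$.

By (5),

$$\partial_\tau\kappa=-\lambda B_s^\dagger\kappa+(1-\varepsilon)(\partial_\tau s-Gs).$$

Also

$$\rho\,(\kappa B_su-uB_s^\dagger\kappa)=\tfrac12\operatorname{div}\Big(\rho\big[s\kappa\nabla u-u(s\nabla\kappa-\kappa\nabla s)\big]\Big).$$

Therefore

$$\frac d{d\tau}\int_{U_n}u\kappa\rho=\frac\lambda2\int_{\partial U_n}\rho s\kappa\,\partial_{\mathbf n}u+(1-\varepsilon)\int_{U_n}u(\partial_\tau s-Gs)\rho\le\|\partial_\tau s-Gs\|.$$

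Integrate over $[\tau_0,T]$, replace $\kappa_T$ by $\ell$ at a cost of $\|\ell-\kappa_T\|$, and let $n\to\infty$. ∎

**Proof of Theorem 4.1.** By (3) and compact support, $h$ and $\nabla h$ are bounded on $[\tau_0,T]\times\mathbb R^D$. Apply Lemma A.1 with $s=h$ and $\ell=k_T$. It shows that the law of $X_{T-\tau_0}$ is at most $k_{\tau_0}\rho$. Both are probability measures, so they are equal, and $\tau_0$ was arbitrary.

The acceptance probability at $x$ equals $(1-\varepsilon)h_{\tau_0}(x)/k_{\tau_0}(x)$. So the accepted mass is $(1-\varepsilon)p_{\tau_0}$.

Starting from $\rho$ changes the law at any later time by at most $\mathrm{TV}(\rho,p_T)$. For $T\ge1$, convexity of relative entropy gives, with $r^2=e^{-T}$,

$$\mathrm{KL}(p_T\|\rho)\le\tfrac12\Big(r^2\,\mathbb E|Y|^2+D\big(-r^2-\log(1-r^2)\big)\Big)\le\tfrac12e^{-T}\big(\mathbb E|Y|^2+D\big).$$

Pinsker's inequality and $\mathrm{TV}(k_\tau\rho,p_\tau)\le\varepsilon$ finish the proof. ∎

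**Proof of Theorem 4.2.** Apply Lemma A.1 with $\ell=1$. We have $\|1-\kappa_T\|\le\|s_T-1\|$ and

$$\int f\kappa_{\tau_0}\rho\le\varepsilon+\int fp_{\tau_0}+\|s_{\tau_0}-h_{\tau_0}\|.$$

Take the supremum over $f$. ∎

## B Proofs for Sec. 4.2

### B.1 The Splitting

Fix $\tau$. Since $\mathcal D$ is convex, the multiples of differences $\mu-\mu'$ form a vector space $\mathcal W$. Let $w\mapsto k^w$ and $w\mapsto L^w$ be the linear parts, on $\mathcal W$, of the affine maps $k^\mu$ and $L^\mu$.

Along a segment $\mu+\theta w$ in $\mathcal D$, the left side of the Fokker–Planck equation is affine in $\theta$. The coefficient of $\theta^2$ on the right must vanish, so $(L^w)^\dagger k^w=0$ for all $w\in\mathcal W$. Polarizing gives

$$(L^w)^\dagger k^{w'}+(L^{w'})^\dagger k^w=0\qquad(w,w'\in\mathcal W).\tag{8}$$

Let $jv(x)\in\mathbb R^{n}$ list the distinct derivatives of $v$ at $x$ of order at most two. Write $(L^w)^\dagger v=c^w\cdot jv$, where $c^w$ is a smooth vector-valued function.

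Given $x_0$, richness provides $w_1,\dots,w_n$ such that the matrix $E(x)$ with rows $jk^{w_i}(x)$ is invertible near $x_0$. Let $F(x)$ have rows $c^{w_i}(x)$. Then (8) gives $Ec^w=-F\,jk^w$. So near $x_0$,

$$c^w=C\,jk^w\quad\text{for all }w,\qquad\text{where }C=-E^{-1}F.$$

The vectors $jk^w(x)$ fill $\mathbb R^n$. Hence $C(x)$ is unique, and so it is globally defined and smooth. By (8), it is antisymmetric.

Put $\mathcal S(u,v)=jv\cdot C\,ju$. The affine map $\mu\mapsto(L^\mu)^\dagger-\mathcal S(k^\mu,\cdot)$ has zero linear part, so it equals a fixed operator $A$. Since $\mathcal S(k^\mu,k^\mu)=0$, we get $-\partial_\tau k^\mu=Ak^\mu$. This proves the first half of Theorem 4.3. ∎

### B.2 Recognizing the Bellman Operator

Write the second-order part of $v\mapsto\mathcal S(u,v)$ as $\frac12\alpha(u):\nabla^2v$. Here $\alpha(u)(x)$ is a symmetric matrix that is linear in $ju(x)$. Since $L^w1=0$, we also have

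$$\big[\mathcal S(u,\cdot)\big]^\dagger1=0\qquad\text{for }u=k^w,\ w\in\mathcal W.\tag{9}$$

**Lemma B.1.** *If $\alpha(u)=uH$ for a matrix field $H$, then $\mathcal S(u,\cdot)=(B^M_u)^\dagger$ for a unique $M$, and $M$ has symmetric part $H$.*

*Proof.* By (4), $\mathcal S(u,v)-(B^H_u)^\dagger v$ is antisymmetric and has order at most one in $v$. It therefore has order at most one in $u$, and equals

$$-\nabla u\cdot J\nabla v+\beta_0\cdot(u\nabla v-v\nabla u)$$

for an antisymmetric $J$ and a vector field $\beta_0$. Expanding (4) shows that $(B^J_u)^\dagger v$ has the same form, with the same $J$. So, with $M=H+J$,

$$\mathcal S(u,v)-(B^M_u)^\dagger v=\beta\cdot(u\nabla v-v\nabla u)$$

for some vector field $\beta$. Since $B^M_u1=0$, condition (9) becomes

$$2\beta\cdot\nabla u+u\,\rho^{-1}\operatorname{div}(\rho\beta)=0.$$

Richness gives $\beta=0$. Finally, $M$ is unique because it is the coefficient of $\nabla u$ in the drift of $B^M_u$. ∎

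**Proof of Theorem 4.3 for $D=1$.** Antisymmetry gives

$$\mathcal S(u,v)=c_1(uv'-u'v)+c_2(uv''-u''v)+c_3(u'v''-u''v').$$

The left side of (9) is $2c_3u'''$ plus terms of lower order in $u$. Richness gives $c_3=0$. So $\alpha(u)=2c_2u$, and Lemma B.1 applies.

The operator $L^0=L^\mu-B^M_{k^\mu}$ has adjoint $A$, so it is independent of $\mu$. The diffusion coefficient of $L^\mu$ is $a^0+Mk^\mu$, which must be nonnegative. The converse follows from $(B^M_k)^\dagger k=0$. ∎

**Proof of Corollary 4.4.** The constant interpolation $k=p/\rho$ is rich. Since $Ak=0$ for all $p$, richness gives $A=0$. Hence $a^p=\alpha(p/\rho)$.

At a given point, $p/\rho$ can have any positive value, together with arbitrary first and second derivatives. A linear function of these derivatives that is bounded below must vanish. So $a^p\succeq0$ forces $\alpha(u)=uH$ with $H\succeq0$. Lemma B.1 now gives the stated formula, after renaming $M/\rho$ as $M$.

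If the assignment commutes with isometries, uniqueness gives $M(Ox+c)=OM(x)O^\top$ for all orthogonal $O$ and all $c$. Thus $M$ is a constant multiple of $I$. ∎

## C Proof of Theorem 4.5

### C.1 Prerequisites

**Lemma C.1.** *If $\mathcal D$ contains the point masses of a nonempty open set, then (7) is rich, and Theorem 4.3 holds with $A=-G$.*

*Proof.* Fix $(\tau,x)$ and put $\xi=r(y-rx)/\sigma^2$. By (3), for each multi-index $\beta$, the ratio $\partial_x^\beta h^y/h^y$ is a polynomial in $\xi$ with leading term $\xi^\beta$. These polynomials are linearly independent.

Suppose a linear combination of derivatives at $x$ annihilates all the differences $k^\mu-k^{\mu'}$. Applied to $h^y$, it gives $h^y(x)$ times a polynomial in $y$, and this function is constant on an open set. It is analytic in $y$, and it tends to zero as $|y|\to\infty$ because $h^y(x)$ has Gaussian decay. So it vanishes identically, and the combination is trivial. This proves richness.

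Finally, $(A+G)k^\mu=0$ for all $\mu$, so richness gives $A=-G$. ∎

We also use Gaussian hypercontractivity (Janson, 1997, Theorem 5.10): a polynomial $P$ of degree at most two in a Gaussian vector satisfies $\|P\|_4\le3\|P\|_2$. Combined with Hölder's inequality $\|P\|_2\le\|P\|_1^{1/3}\|P\|_4^{2/3}$, this gives

$$\|P\|_2\le9\|P\|_1.\tag{10}$$

### C.2 Parts 1 and 2

Fix $(\tau,x)$. By Theorem 4.3 and Lemma C.1, $a^\mu=-I+\alpha(k^\mu)$. Hence

$$a^y=N+h^yQ(y),\qquad N=\varepsilon\alpha(1)-I,\qquad Q(y)=(1-\varepsilon)\frac{\alpha(h^y)}{h^y}.\tag{11}$$

The matrix $Q(y)$ is a polynomial of degree at most two in $y$. Letting $|y|\to\infty$ in $a^y\succeq0$ gives $N\succeq0$. This is impossible if $\varepsilon=0$, which proves part 1.

By (3), $\pi(dy)=h^y(x)\rho(y)\,dy$ is the law $\mathcal N(rx,\sigma^2I)$. Differentiating the identity $\int h^y\rho(y)\,dy=1$ in $x$ gives $\int\alpha(h^y)\rho(y)\,dy=\alpha(1)$. Therefore

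$$\mathbb E_\pi Q=(1-\varepsilon)\alpha(1)=\lambda(I+N),\qquad \bar a=N+\mathbb E_\pi Q=\lambda I+N/\varepsilon.\tag{12}$$

So $\bar a\succeq\lambda I$, with equality exactly when $N=0$.

Suppose $N=0$ everywhere. Then $Q(y)\succeq0$ for all $y$. Let $\alpha_2$ be the part of $\alpha$ that acts on Hessians. The quadratic part of $Q$ in the variable $\xi$ is $(1-\varepsilon)\alpha_2(\xi\xi^\top)$, so $\alpha_2(\xi\xi^\top)\succeq0$ for all $\xi$. Antisymmetry of $\mathcal S$ gives

$$\eta^\top\alpha_2(\xi\xi^\top)\eta=-\xi^\top\alpha_2(\eta\eta^\top)\xi\qquad\text{for all }\xi,\eta.$$

The left side is nonnegative and the right side is nonpositive, so $\alpha_2=0$. Now $Q$ is affine in $\xi$ and positive semidefinite, hence constant. Thus $\alpha(u)=u\,\alpha(1)=uI/\varepsilon$.

By Lemma B.1 and $B_1=G$,

$$L^\mu=-G+\varepsilon^{-1}B_{k^\mu}+B^J_{k^\mu}=\lambda B_{h^\mu}+B^J_{k^\mu}.$$

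Conversely, such a model has $a^y=\lambda h^yI$, and so $\bar a=\lambda I$. ∎

### C.3 Parts 3 and 4

Put $P=\operatorname{tr}Q$ and $n_0=\operatorname{tr}N\ge0$. By (11) and (12),

$$\operatorname{tr}a^y=n_0+h^yP(y)\ge0,\qquad \mathbb E_\pi P\ge\lambda D,\qquad \varepsilon\operatorname{tr}\bar a\ge n_0.$$

**Part 4.** Let $V=P-\mathbb E_\pi P$. If $V\not\equiv0$, then under $\pi$,

$$\tfrac12\|V\|_1=\mathbb E_\pi V_+\le\|V\|_2\,\pi(V>0)^{1/2}.$$

By (10), $\pi(V\ge0)\ge1/324$. This is also true if $V\equiv0$. On the event $\{V\ge0\}$ we have $\operatorname{tr}a^y\ge\lambda Dh^y$.

**Part 3.** Since $h^y|P|\le\operatorname{tr}a^y+n_0$, for each $x$ we have

$$\int\operatorname{tr}a^y\,k^y\rho(y)\,dy=\varepsilon\operatorname{tr}\bar a+(1-\varepsilon)\mathbb E_\pi\operatorname{tr}a^y\ge(1-\varepsilon)\int(h^y)^2\,|P(y)|\,\rho(y)\,dy.\tag{13}$$

Put $\omega^2=\sigma^2/(1+r^2)$. Completing the square in (3) gives

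$$h^y(x)^2\rho(x)\rho(y)=\sigma^{-2D}\,\mathcal N(x;0,\omega^{-2}I)\;\mathcal N\Big(y;\frac{2rx}{1+r^2},\omega^2I\Big).\tag{14}$$

Let $\tilde\pi$ be the last factor, and put $\zeta=\big(y-\frac{2rx}{1+r^2}\big)/\omega$. Under $\tilde\pi$, the vector $\zeta$ is standard Gaussian. Under $\pi$, it has law $\mathcal N(m,(1+r^2)I)$ with $m=-r\omega x$.

Write $P=P_0+P_1\cdot\zeta+P_2:(\zeta\zeta^\top-I)$ with $P_2$ symmetric. Then

$$\|P\|_{L^2(\tilde\pi)}^2=P_0^2+|P_1|^2+2|P_2|_F^2,\qquad \mathbb E_\pi P=P_0+P_1\cdot m+P_2:(r^2I+mm^\top).$$

Moreover,

$$1+|m|^2+\tfrac12\big|r^2I+mm^\top\big|_F^2\le(1+|m|^2)^2+D.$$

Cauchy–Schwarz and (10) therefore give

$$\lambda D\le\mathbb E_\pi P\le\big(1+\sqrt D+|m|^2\big)\|P\|_{L^2(\tilde\pi)}\le9\big(1+\sqrt D+|m|^2\big)\,\mathbb E_{\tilde\pi}|P|.$$

When $x\sim\mathcal N(0,\omega^{-2}I)$, we have $\mathbb E|m|^2=r^2D\le D$. Integrate (13) against $\rho(x)$, and use (14) and Jensen's inequality:

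$$\mathcal E_\tau\ge(1-\varepsilon)\,\sigma^{-2D}\,\frac{\lambda D}{9(1+\sqrt D+D)}\ge\frac{(1-\varepsilon)\lambda}{27}\,\sigma^{-2D}.$$

For (6), we have $\operatorname{tr}a^y=\lambda Dh^y$. Then (14) gives

$$\mathcal E_\tau=\lambda D\big(\varepsilon+(1-\varepsilon)\sigma^{-2D}\big)\le\lambda D\sigma^{-2D}.\qquad∎$$

## D Proof of Theorem 4.6

Put $g=q^1-q^0$ and $w=b^1-b^0$. Since

$$q^{1/2}b^{1/2}=\tfrac12(q^0b^0+q^1b^1)-\tfrac14gw,$$

the three continuity equations give $\operatorname{div}(gw)=0$. Equivalently, $w\cdot\nabla g=-g\operatorname{div}w$. They also give

$$\partial_tg+\operatorname{div}F=0,\qquad F=q^1b^1-q^0b^0=gb^0+q^1w.$$

We renormalize in the manner of DiPerna and Lions (1989). With $\psi_\eta(z)=\sqrt{z^2+\eta^2}$,

$$\partial_t\psi_\eta(g)+\operatorname{div}\big(\psi_\eta'(g)F\big)=\psi_\eta''(g)\,\nabla g\cdot F=g\,\psi_\eta''(g)\,\big(b^0\cdot\nabla g-q^1\operatorname{div}w\big).$$

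The function $z\psi_\eta''(z)$ is bounded by $1$, and it tends to $0$ pointwise as $\eta\to0$. By dominated convergence on compact sets,

$$\partial_t|g|+\operatorname{div}\big(\operatorname{sgn}(g)F\big)=0$$

in the sense of distributions.

Test this equation against $\chi(x/n)$, where $\chi\in C_c^\infty$ equals $1$ on the unit ball. By the linear growth of $b^0$ and $b^1$, the flux term is at most

$$C'\int_{t_0}^{t_1}\int_{|x|\ge n}(q^0_t+q^1_t)\,dx\,dt.$$

This tends to $0$ as $n\to\infty$. Hence $\int|g_t|\,dx=2\,\mathrm{TV}(q^0_t,q^1_t)$ is constant in $t$. ∎
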